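\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\title{Concentration of Regression-Projection Pseudo-Posteriors:\\ A Short Proof and a Necessary Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of Farahi, Rose, and Torrey, which asserts that a pseudo-posterior built from batched regression residuals concentrates on an identified set whenever the batch size $M$ and bandwidth $\tau$ satisfy $\tau\downarrow0$ and $M\tau^2\to\infty$. In that generality the theorem is false. We give a one-parameter simulator that meets every hypothesis, yet the mass of a neighborhood of the identified set tends to zero. We then prove concentration under one added prior-mass condition. The proof uses Jensen's inequality and an elementary tail bound, takes less than a page, and involves no normal approximation. The added condition holds automatically if the residual mean has a nonzero gradient at one interior zero. For every power-law bandwidth, it is also necessary for concentration to hold over the original class of simulators. A slight variant of it is necessary and sufficient for all admissible bandwidths.
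\end{abstract}

\noindent\textbf{Keywords:} simulation-based inference, posterior concentration, set identification, prior mass, heavy tails

\section{Introduction}

When a model can be simulated but its likelihood cannot be evaluated, inference often proceeds by drawing parameters from a prior and weighting each draw by how well its simulated output matches the data. \citet{FRT} study an economical scheme of this kind. The data are reduced to the coefficients of a linear regression, and a parameter is scored by a Gaussian kernel applied to the average regression residual in a simulated batch. Their main result, Theorem~4.8, says that the resulting pseudo-posterior concentrates on the parameters whose expected residual vanishes. Their argument passes through a uniform Berry--Esseen theorem, a Gaussian approximation of the expected weight, and a Laplace-type bound.

Concentration is usually proved by bounding the numerator of the posterior from above and its normalizer from below, a scheme that goes back to \citet{Schwartz}. The closest precedent for our argument is Theorem~1 of \citet{FMRR}, on accept/reject approximate Bayesian computation (ABC), which balances a deviation bound for the summaries against a polynomial lower bound on prior mass. \citet{Nguyen} uses a similar balance in nonparametric ABC. For exponential weights with a simulated loss, \citet{FKJD} obtain concentration under an exponential-moment condition, and \citet{OASIS} obtain it from uniform control of a maximum mean discrepancy with a bounded kernel.

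The theorem of \citet{FRT} differs from these results because it allows polynomial tails while placing no quantitative condition on prior mass. We show that this is too much to ask, so \emph{the theorem cannot be proved as stated}. At a badly fitting parameter, a single large residual can cancel the bias of a whole batch. This event has polynomially small probability, but the prior mass of the well-fitting parameters can be smaller still.

We therefore prove the theorem with one added condition and show that the condition is sharp. The proof replaces the three analytic steps above by two direct estimates, neither of which relies on a cited result. Section~\ref{sec:setup} fixes notation, Section~\ref{sec:conc} states the corrected theorem, and Section~\ref{sec:sharp} gives the counterexample and the exact range of validity. Section~\ref{sec:disc} discusses the scope of the results. All proofs are in Appendix~\ref{app}, and the first two make up the entire proof of the corrected theorem.

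\section{Problem Setup}\label{sec:setup}

\paragraph{Projection and residuals.}
Write $\mathbf X=(1,X^\top)^\top$, and let $\beta^\circ$ be the population least-squares coefficient of $Y$ on $\mathbf X$ under the observed law. The parameter $\theta$ has prior density $p$ on a Euclidean set $\Theta$, and $p(A)$ denotes the prior mass of $A$. Open and closed sets are taken relative to $\Theta$. For a pair $(X,Y)$ simulated at $\theta$, put
\[
Z=Y-\beta^{\circ\top}\mathbf X,\qquad \mu(\theta)=\E[Z\mid\theta],\qquad v(\theta)=\Var(Z\mid\theta),\qquad \xi=Z-\mu(\theta).
\]
The identified set is $\Theta^\dagger=\arg\min_\Theta\mu^2$.

\paragraph{Batches and weights.}
Draw $\theta\sim p$, and then draw $Z_1,\dots,Z_M$ independently given $\theta$. The symbols $\PP$ and $\E$ refer to this joint experiment. For a bandwidth $\tau>0$, set
\[
R=\frac1M\sum_{m=1}^M Z_m,\qquad D=R-\mu(\theta),\qquad W=e^{-R^2/(2\tau^2)}\in(0,1].
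\]

\paragraph{Pseudo-posteriors.}
Let $(\theta_j,R_j,D_j,W_j)$, $j\ge1$, be independent copies of $(\theta,R,D,W)$. The population and empirical pseudo-posteriors are
\[
\pi_{M,\tau}(A)=\frac{\E[W\one_A(\theta)]}{\E W},
\qquad
\Pi_{n}(A)=\frac{\sum_{j\le n}W_j\one_A(\theta_j)}{\sum_{j\le n}W_j}.
\]
The measure $\Pi_n$ also depends on $M$ and $\tau$. We quantify the prior mass near $\{\mu=0\}$ by the nondecreasing function
\[
G(t)=\int_\Theta e^{-\mu(\theta)^2/(2t)}\,p(\theta)\,\mathrm d\theta,\qquad t>0.
\]
Thus $G(\tau^2)$ is the value that $\E W$ would take without simulation noise.

\section{Concentration Properties}\label{sec:conc}

The following hypotheses are Assumptions~4.1--4.3 of \citet{FRT}.

\begin{assumption}[Moments]\label{a:mom}
The set $\Theta$ is compact, $\mu$ and $v$ are continuous, and $0<v_{\min}\le v\le v_{\max}<\infty$. For some $\delta>0$, $\sup_\theta\E[|Z|^{2+\delta}\mid\theta]<\infty$.
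\end{assumption}

\begin{assumption}[Correct specification]\label{a:spec}
At some $\theta^\star\in\Theta$, the simulated law of $(X,Y)$ equals the observed law.
\end{assumption}

\begin{assumption}[Prior support and separation]\label{a:id}
The density $p$ is continuous and positive near $\Theta^\dagger$, and $\inf_{\Theta\setminus U}\mu^2>\inf_\Theta\mu^2$ for each open $U\supset\Theta^\dagger$.
\end{assumption}

As in the original proof, positivity of the prior is understood to give every neighborhood of $\Theta^\dagger$ positive mass. This is automatic when $\Theta$ is the closure of its interior. Throughout, $M\to\infty$ and $\tau=\tau_M$ satisfies
\begin{equation}\label{eq:scale}
\tau\downarrow0,\qquad M\tau^2\to\infty.
\end{equation}

We need one estimate on the simulation noise. Its rate is classical \citep{BK}, and we prove it in a few lines by the truncation method of \citet{FN}.

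\begin{lemma}[Batch deviations]\label{lem:tail}
Under Assumption~\ref{a:mom}, $\PP(|D|>a)=o(M^{-1-\delta})$ for every $a>0$.
\end{lemma}

\begin{theorem}[Concentration]\label{thm:main}
Suppose that Assumptions~\ref{a:mom}--\ref{a:id} and \eqref{eq:scale} hold, and that
\begin{equation}\label{eq:P}
\liminf_{M\to\infty}M^{1+\delta}\,G(\tau^2)>0.
\end{equation}
Let $U\supset\Theta^\dagger$ be open, and let $F$ be closed and disjoint from $\Theta^\dagger$. Then
\[
\pi_{M,\tau}(U)\to1,\qquad \pi_{M,\tau}(F)\to0,
\]
and, almost surely,
\[
\lim_{M\to\infty}\lim_{n\to\infty}\Pi_n(U)=1,\qquad
\lim_{M\to\infty}\lim_{n\to\infty}\Pi_n(F)=0.
\]
\end{theorem}

Theorem~4.8 of \citet{FRT} is this statement without \eqref{eq:P}. The order of the limits is the one used in their proof. In two broad situations, their statement needs no further restriction on the bandwidth.

\begin{corollary}[Regular means or light tails]\label{cor}
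Under Assumptions~\ref{a:mom}--\ref{a:id} and \eqref{eq:scale}, the conclusions of Theorem~\ref{thm:main} hold in each of the following cases.
\begin{enumerate}
\item[(i)] For some $c>0$ and all small $\varepsilon>0$, $p\{|\mu|\le\varepsilon\}\ge c\,\varepsilon^{2+2\delta}$. This is true whenever $\mu$ is $C^1$ with nonzero gradient near some point of $\Theta^\dagger$ interior to $\Theta$.
\item[(ii)] For some $b>0$, $\sup_\theta\E[e^{b|Z|}\mid\theta]<\infty$.
\end{enumerate}
\end{corollary}

The two limits can also be taken together.

\begin{proposition}[Joint limits]\label{prop:joint}
Under the hypotheses of Theorem~\ref{thm:main}, let $n=n_M\to\infty$ at any rate. Then $\Pi_n(U)\to1$ and $\Pi_n(F)\to0$ in probability. If $\sum_M M^{1+\delta}/n_M<\infty$, the convergence is almost sure, however the samples for different $M$ are coupled.
\end{proposition}

\paragraph{Remarks.}
(i) If $p\{|\mu|\le\varepsilon\}\ge c\,\varepsilon^2$, as in the nonzero-gradient case, even Lemma~\ref{lem:tail} is unnecessary. Chebyshev's inequality makes the last term of \eqref{eq:key} below $O(1/(M\tau^2))$, so the whole proof reduces to the inequalities of Jensen and Chebyshev.

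(ii) In the two-parameter experiment of \citet{FRT},
\[
\mu(\theta)=\theta_1^2/5+(\theta_0-\beta_1^\circ)e^{\theta_1/5+1/8}-\beta_0^\circ,
\]
so $\partial\mu/\partial\theta_0>0$. Corollary~\ref{cor}(i) applies once the prior is restricted to a compact box around the true value.

(iii) An almost sure joint limit requires some condition on $n_M$ or on the coupling. Suppose that $p(\Theta\setminus U)>0$ and that $\lceil\log\log M\rceil$ fresh parameters are drawn for each $M\ge3$. The second Borel--Cantelli lemma then gives $\Pi_n(U)=0$ infinitely often.

\section{Counterexample and Sharpness}\label{sec:sharp}

One family of simulators gives both the counterexample and the necessity of the added condition. It rests on the familiar fact that a large deviation of a heavy-tailed sum is typically caused by one summand \citep{Nagaev}. Insufficient prior mass also underlies a counterexample of \citet[Proposition~B.2]{Mildner} to a different concentration theorem.

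\paragraph{Generative model.}
Let $\mu$ be a continuous function on a compact set $\Theta$, with $\mu(\theta^\star)=0$. Take $a>0$, put
\[
U_a=\{|\mu|<a\},\qquad F_a=\{|\mu|\ge2a\},
\]
and suppose that $p(F_a)>0$. Choose a continuous $\chi:\Theta\to[0,1]$ equal to $0$ on $U_a$ and to $1$ on $F_a$. Let $X,\zeta,J$ be independent, with $X$ and $\zeta$ standard normal and $J$ symmetric, integer-valued, and satisfying $\E|J|^{2+\delta}<\infty$. For $\sigma>0$, simulate
\begin{equation}\label{eq:model}
Y=\mu(\theta)+\sigma\zeta+\chi(\theta)\mu(\theta)J,
\end{equation}
and take the observed law to be the law at $\theta^\star$. Then $\beta^\circ=0$ and $Z=Y$. The residual has mean $\mu$ and variance $\sigma^2+\chi^2\mu^2\,\E J^2$, so Assumptions~\ref{a:mom} and~\ref{a:spec} hold. The set $U_a$ is an open neighborhood of $\Theta^\dagger$.

\begin{lemma}[One large residual]\label{lem:jump}
In model \eqref{eq:model}, let $q_M=\PP(J=-M)$. Under \eqref{eq:scale}, for all large $M$ with $q_M>0$,
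\[
\pi_{M,\tau}(U_a)\le\frac{2\,G(\tau^2+\sigma^2/M)}{p(F_a)\,Mq_M}.
\]
\end{lemma}

\begin{proposition}[Counterexample]\label{prop:counter}
In model \eqref{eq:model}, take the uniform prior on $\Theta=[-1,1]$ and
\[
\mu(\theta)=|\theta|^{1/18},\quad a=\tfrac14,\quad \sigma=1,\quad
\PP(J=\ell)\propto|\ell|^{-6}\ \ (\ell\in\mathbb Z\setminus\{0\}),\quad \tau=M^{-1/3}.
\]
Then Assumptions~\ref{a:mom}--\ref{a:id} hold with $\delta=2$, and so does \eqref{eq:scale}. However, $\pi_{M,\tau}(U_a)=O(1/M)$. The same is true for the smooth mean $\mu(\theta)=\|\theta\|^2$ with the uniform prior on $[-1,1]^{36}$.
\end{proposition}

\paragraph{The gap in the original argument.}
The last step in the proof of Lemma~4.7 of \citet{FRT} treats
\[
M^{-1/2}\exp\Big\{\frac{\eta}{2(\tau^2+v_{\max}/M)}\Big\},\qquad \eta>0\text{ fixed},
\]
as $O(M^{-1/2})$. This quantity diverges for every power-law bandwidth, because the additive Berry--Esseen error is far larger than the Gaussian term it accompanies.

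The next result determines, for each prior, residual mean, moment exponent, and bandwidth sequence, whether the original claim is true.

\begin{theorem}[Exact range of validity]\label{thm:exact}
Fix a compact $\Theta$, a prior $p$, and a continuous function $\mu$ with a zero, such that Assumption~\ref{a:id} holds. Fix $\delta>0$ and bandwidths satisfying \eqref{eq:scale}. The following are equivalent.
\begin{enumerate}
\item[(a)] The conclusions of Theorem~\ref{thm:main} hold for every simulator and observed law that have residual mean $\mu$ and satisfy Assumptions~\ref{a:mom} and~\ref{a:spec} with this $\delta$.
\item[(b)] For every $\sigma>0$, $\liminf_M M^{1+\delta}\,G(\tau^2+\sigma^2/M)>0$.
\end{enumerate}
If $\liminf_M M\tau^2/\log M>0$, both are equivalent to \eqref{eq:P}. This includes $\tau=M^{-\alpha}$ for all $0<\alpha<1/2$.
\end{theorem}

\section{Discussion and Conclusion}\label{sec:disc}

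Concentration of the batched pseudo-posterior follows from comparing two numbers. The total expected weight is at least about $G(\tau^2)$. The chance that a badly fitting parameter produces a well-fitting batch is $o(M^{-1-\delta})$. Neither estimate requires an approximation to the distribution of the batch mean.

Theorem~\ref{thm:main} has one more hypothesis than the original claim, and Theorem~\ref{thm:exact} shows that such a hypothesis cannot be avoided. The necessity concerns the class of simulators defined by the moment assumption. An individual simulator with lighter tails may concentrate without \eqref{eq:P}, as in Corollary~\ref{cor}(ii). For a smooth residual mean with a nondegenerate interior zero, the scaling $M\tau^2\to\infty$ proposed by \citet{FRT} remains sufficient.

\appendix
\section{Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Let $r=2+\delta$ and $\xi_m=Z_m-\mu(\theta)$, and note that $\E|\xi|^r<\infty$. Set
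\[
y=\frac{aM}{2r},\qquad \lambda=\frac{r\log M}{aM},\qquad \xi_m'=\min(\xi_m,y).
\]
We have $\xi'_m\le\xi_m$, $|\xi_m'|\le|\xi_m|$, and $e^{\lambda y}=\sqrt M$. Taylor's formula therefore gives
\[
e^{\lambda\xi_m'}\le1+\lambda\xi_m+\lambda^2\xi_m^2\sqrt M,
\qquad\text{so}\qquad
\E[e^{\lambda\xi'_m}\mid\theta]\le\exp(\lambda^2v_{\max}\sqrt M).
\]
If $D>a$, then either some $\xi_m$ exceeds $y$ or $\sum_m\xi_m'>aM$. Apply Markov's inequality to both events, using conditional independence for the second:
\[
\PP(D>a)\le My^{-r}\,\E\big[|\xi|^r\one_{\{\xi>y\}}\big]+M^{-r}\exp(\lambda^2v_{\max}M^{3/2}).
\]
The expectation tends to zero by dominated convergence, and $\lambda^2M^{3/2}\to0$. Hence $\PP(D>a)=o(M^{1-r})$. The same argument applies to $-\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Least-squares residuals have mean zero when an intercept is fitted, so $\mu(\theta^\star)=0$. Thus $\Theta^\dagger=\{\mu=0\}$. By Assumption~\ref{a:id}, there is $a>0$ with $|\mu|\ge2a$ outside $U$, and $c_0:=p\{|\mu|<a/2\}$ is positive.

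Since $\E[R^2\mid\theta]=\mu(\theta)^2+v(\theta)/M$, Jensen's inequality given $\theta$ yields, for large $M$,
\begin{equation}\label{eq:den}
\E W\ \ge\ e^{-v_{\max}/(2M\tau^2)}\,G(\tau^2)\ \ge\ \tfrac12G(\tau^2)\ \ge\ \tfrac12c_0\,e^{-a^2/(8\tau^2)}.
\end{equation}
If $\theta\notin U$ and $|D|\le a$, then $|R|\ge a$, so $W\le e^{-a^2/(2\tau^2)}$. As $W\le1$ always,
\begin{equation}\label{eq:key}
\pi_{M,\tau}(\Theta\setminus U)\ \le\ \frac{2}{c_0}\,e^{-3a^2/(8\tau^2)}+\frac{\PP(|D|>a)}{\E W}.
\end{equation}
The first term tends to zero. By \eqref{eq:P} and \eqref{eq:den},
\begin{equation}\label{eq:norm}
\liminf_M M^{1+\delta}\,\E W>0,
\end{equation}
so the second term tends to zero by Lemma~\ref{lem:tail}. Taking $U=\Theta\setminus F$ gives the claim for $F$.

For each $M$, the strong law applied to the numerator and denominator of $\Pi_n$ gives $\Pi_n(A)\to\pi_{M,\tau}(A)$ almost surely, for $A=U,F$. There are only countably many $M$, so the iterated limits follow.
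\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(i) We have $G(\tau^2)\ge e^{-1/2}p\{|\mu|\le\tau\}$. Hence $M^{1+\delta}G(\tau^2)\ge ce^{-1/2}(M\tau^2)^{1+\delta}$ for large $M$, and \eqref{eq:P} holds. Near an interior zero with nonzero gradient, the inverse function theorem makes $\mu$ one coordinate of a $C^1$ chart. In that chart the prior density is bounded below on a small cube, so $p\{|\mu|\le\varepsilon\}\ge c\,\varepsilon$ for some $c>0$ and all small $\varepsilon$.

(ii) The bounds \eqref{eq:den} and \eqref{eq:key} did not use \eqref{eq:P}, and \eqref{eq:den} gives $\E W\ge e^{-o(M)}$. Since $\mu$ is bounded, $K:=\sup_\theta\E[\xi^2e^{b|\xi|/2}\mid\theta]$ is finite. Taylor's formula gives $\E[e^{\lambda\xi}\mid\theta]\le e^{K\lambda^2}$ for $|\lambda|\le b/2$. With $\lambda=\min\{b/2,a/(2K)\}$, Markov's inequality gives $\PP(|D|>a)\le2e^{-\lambda aM/2}$. The right side of \eqref{eq:key} therefore tends to zero, and the remaining conclusions follow as before.
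\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:joint}]
It suffices to treat $U$. Take $a$ as in the proof of Theorem~\ref{thm:main}, and let $S=W_2+\dots+W_n$. By symmetry, independence, and $W_1\le1$,
\[
1=n\,\E\frac{W_1}{W_1+S}\ \ge\ n\,\E W\;\E\frac1{1+S}.
\]
Also $W_1/(W_1+S)\le1/(1+S)$. So the draws with $|D_j|>a$ have expected total normalized weight at most
\[
n\,\PP(|D|>a)\,\E\frac1{1+S}\ \le\ \frac{\PP(|D|>a)}{\E W}\ \longrightarrow\ 0.
\]
The other draws outside $U$ have total normalized weight at most $(n/N)e^{-3a^2/(8\tau^2)}$, where $N=\#\{j\le n:|R_j|\le a/2\}$. Since $\liminf_M\E[N/n]\ge p\{|\mu|<a/4\}>0$ and $\Var(N/n)\le1/n$, this bound tends to zero in probability.

For the almost sure statement, note that $\Var(W\one_A(\theta))\le\E W$. Chebyshev's inequality gives, for $\varepsilon>0$,
\[
\PP\bigg(\Big|\frac{\sum_{j\le n}W_j\one_A(\theta_j)}{n\,\E W}-\pi_{M,\tau}(A)\Big|>\varepsilon\bigg)\le\frac1{\varepsilon^2n\,\E W}.
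\]
This is summable in $M$ by \eqref{eq:norm}. Apply the Borel--Cantelli lemma with $A=U$ and $A=\Theta$, and take the ratio.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:jump}]
Put $t=\tau^2+\sigma^2/M$. For $\theta\in U_a$, the batch mean is exactly $\mathcal N(\mu(\theta),\sigma^2/M)$. A Gaussian integral gives $\E[W\mid\theta]=(\tau^2/t)^{1/2}e^{-\mu(\theta)^2/(2t)}$, and hence $\E[W\one_{U_a}(\theta)]\le G(t)$.

For $\theta\in F_a$, let $B_m$ be the event that $J_m=-M$ and $|J_\ell|\ne M$ for all other $\ell\le M$. These $M$ events are disjoint. Since $Mq_M\le\E J^2/M\to0$, each has probability $q_M(1-2q_M)^{M-1}=(1-o(1))q_M$. On $B_m$ the jump cancels the mean:
\[
R=\frac\sigma M\sum_{\ell=1}^M\zeta_\ell+\frac{\mu(\theta)}M\sum_{\ell\ne m}J_\ell .
\]
Given $B_m$, the variables in these sums are independent and symmetric, and each remaining $J_\ell$ has second moment at most $\E J^2/(1-2q_M)$. Thus $\E[R^2\mid\theta,B_m]=O(1/M)$ uniformly on $F_a$. By Jensen's inequality and \eqref{eq:scale}, $\E[W\mid\theta,B_m]\to1$ uniformly. Summing over $m$ and integrating over $F_a$ gives $\E W\ge\frac12p(F_a)Mq_M$ for large $M$. Dividing the two bounds proves the lemma.
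\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Here $\Theta^\dagger=\{0\}$, $p(F_a)>0$, $\E J^4<\infty$, and $M\tau^2=M^{1/3}$. Separation follows from continuity and compactness, so all the hypotheses hold. Moreover,
\[
G(t)\le\int_0^\infty e^{-\theta^{1/9}/(2t)}\,\mathrm d\theta=9!\,(2t)^9.
\]
In the smooth example, the substitution $\theta=t^{1/4}u$ likewise gives $G(t)=O(t^9)$. In both cases $G(\tau^2+1/M)=O(M^{-6})$, while $Mq_M$ is a positive constant times $M^{-5}$. Now apply Lemma~\ref{lem:jump}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Write $t=t_M=\tau^2+\sigma^2/M$.

\emph{(a) implies (b).} Suppose that (b) fails for some $\sigma$. Then $G\not\equiv1$, so $p(F_a)>0$ for some $a>0$. Choose integers $2\le M_1<M_2<\cdots$ with $M_k^{1+\delta}G(t_{M_k})\le4^{-k}$. Set
\[
\PP(J=M_k)=\PP(J=-M_k)=2^{-k}M_k^{-2-\delta},
\]
and put the remaining mass at $0$. Then $\E|J|^{2+\delta}=2$, so model \eqref{eq:model} is among those covered by (a). Along the sequence $M_k$, Lemma~\ref{lem:jump} gives $\pi_{M,\tau}(U_a)\le2^{1-k}/p(F_a)\to0$. Thus (a) fails.

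\emph{(b) implies (a).} Condition \eqref{eq:P} entered the proof of Theorem~\ref{thm:main} only through \eqref{eq:norm}. It therefore suffices to find $\sigma>0$ such that $\E W\ge\frac12G(t)$ for large $M$. We apply Jensen's inequality after a change of measure, as in the usual entropy lower bound of large deviation theory \citep{DE}.

Condition on $\theta$ until further notice. H\"older's inequality gives
\[
v_{\min}\le(\E|\xi|)^{\delta/(1+\delta)}(\E|\xi|^{2+\delta})^{1/(1+\delta)},
\]
so $\E|\xi|\ge\kappa$ for some $\kappa>0$ independent of $\theta$. The variable $h=(\sgn\xi-\E\sgn\xi)/\E|\xi|$ satisfies
\[
\E h=0,\qquad \E[h\xi]=1,\qquad \E h^2\le\kappa^{-2},\qquad |h|\le2/\kappa .
\]
Take $\sigma^2=\kappa^2/2$, $s=\mu\sigma^2/(Mt)$, and $f=1-sh$. By \eqref{eq:scale}, $s\to0$ uniformly in $\theta$, so $\frac12\le f\le2$ for large $M$. Let $Q$ be the law of the batch with relative density $\prod_m f(\xi_m)$. Under $Q$ the residuals are independent, with mean $\mu-s$ and variance at most $2v_{\max}$. Also
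\[
\E_Q\log f\le\E[f(f-1)]=s^2\,\E h^2\le s^2/(2\sigma^2).
\]
Jensen's inequality applied to $\E[W\mid\theta]=\E_Q[W/\prod_mf(\xi_m)]$ now gives
\[
-\log\E[W\mid\theta]\le\frac{(\mu-s)^2+2v_{\max}/M}{2\tau^2}+\frac{Ms^2}{2\sigma^2}
=\frac{\mu^2}{2t}+\frac{v_{\max}}{M\tau^2},
\]
where we used $\mu-s=\mu\tau^2/t$. Exponentiating and integrating over the prior gives $\E W\ge\frac12G(t)$ for large $M$.

\emph{Comparison with \eqref{eq:P}.} Since $G$ is nondecreasing, \eqref{eq:P} implies (b). Conversely, take $\sigma=1$ and $\gamma=\tau^2/t$, so that $0<1-\gamma\le1/(M\tau^2)$. Concavity of $x\mapsto x^\gamma$ gives $G(t)\le G(\tau^2)^\gamma$. Hence
\[
M^{1+\delta}G(t)\le\big(M^{1+\delta}G(\tau^2)\big)^\gamma\,M^{(1+\delta)/(M\tau^2)}.
\]
If $\liminf_M M\tau^2/\log M>0$, the last factor is bounded. As $\gamma\to1$, (b) then implies \eqref{eq:P}.
\end{proof}

\end{document}
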